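# Sharp Width and Data Conditions for Zero Training Error at All Local Minima of Networks with Convex Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Sun, Li and Srikant showed that a smooth hinge loss has zero training error at all local minima when the two classes lie on different subspaces and the network has at least $2\max\{n/\Delta r,r_+,r_-\}$ analytic neurons with positive second derivative. We replace their conditions by sharp ones. At most $\lceil n/\Delta r\rceil$ neurons are needed, for every strictly convex activation and with only one derivative of the loss. For smooth neurons, two suffice if the subspaces meet only at the origin, whatever the number of samples. If the subspaces share a direction, we find the exact worst-case width for the softplus class. Finally, for networks with hidden biases, we give a necessary and sufficient condition on the dataset for the conclusion to hold throughout this class.

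## 1 Introduction

Neural networks are trained by local search, so it matters whether a local minimum of the loss can misclassify training samples. Positive results for linearly separable data go back to Gori and Tesi [2]. Liang, Sun, Li and Srikant [1] went beyond this case. They place the two classes on subspaces of dimensions $r_+$ and $r_-$, whose sum has dimension $r$, and assume $\Delta r=r-\max\{r_+,r_-\}>0$. Their main theorem gives zero training error at every local minimum if the network contains a single-layer branch with
$$M\ge 2\max\{n/\Delta r,\ r_+,\ r_-\}\tag{1}$$
neurons. The activation must be analytic with $\sigma''>0$, and the loss must have six continuous derivatives. They ask whether it is necessary to assume either different subspaces or linear separability, and they characterize the admissible datasets for the quadratic neuron only.

Other guarantees for all local minima change the problem. They add an exponential neuron and a regularizer [3, 4], use $n+1$ rectified quadratic neurons and a regularizer [5], or are specific to quadratic neurons [6]. Without such changes, width $n$ removes spurious valleys [7], but sub-optimal local minima can exist at every width [8]. The local minima obtained by duplicating neurons are analyzed in [9, 10]. To our knowledge, (1) is still the best bound in its setting, and the question about datasets has remained open.

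Our contributions are the following.

- We reduce (1) to a width $M^*\le\lceil n/\Delta r\rceil$, and we remove all smoothness assumptions on the neuron (Theorem 1).
- If the two subspaces meet only at the origin, we show that two neurons suffice for every $n$ (Theorem 2).
- If they do not, we determine the exact worst-case width for the softplus class. It is $M^*$, or $M^*-1$ in an explicit divisibility case (Theorem 4).
- We introduce a condition on the dataset that is weaker than both assumptions of [1]. We prove that it is sufficient for the softplus class (Theorem 3) and, with hidden biases, necessary (Theorem 5).

Section 2 fixes notation. Section 3 states the positive results, Section 4 shows that their conditions are sharp, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

**Network models.** We use the architecture of [1]:
$$f(x;\theta)=f_S(x;\theta_S)+f_D(x;\theta_D),\qquad f_S(x;\theta_S)=a_0+\sum_{j=1}^M a_j\sigma(w_j^\top x),\qquad M\ge1.$$
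The branch $f_D$ is an arbitrary network with its own parameters and arbitrary real activation functions. Taking $f_D\equiv0$ gives a single-layer network. Hidden biases correspond to inputs whose last coordinate is $1$. The *softplus class* consists of the real analytic $\sigma$ with $\sigma'>0$ and $\sigma''>0$ on $\mathbb R$.

**Data.** The dataset $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{-1,1\}$ has $n_+$ positive and $n_-$ negative samples. For $I\subseteq[n]$, let $I_\pm=\{i\in I:y_i=\pm1\}$ and
$$V(I)=\operatorname{span}\{x_i:i\in I\},\qquad k_\pm(I)=\dim V(I)-\dim V(I_\mp).$$
When the two classes lie on subspaces $V_+$ and $V_-$, we write
$$V=V_++V_-,\quad r=\dim V,\quad r_\pm=\dim V_\pm,\quad k_\pm=r-r_\mp .$$
Thus $\Delta r=\min\{k_+,k_-\}$.

**Loss and error.** The empirical loss and the training error are
$$\hat L_n(\theta)=\frac1n\sum_{i=1}^n\ell(-y_if(x_i;\theta)),\qquad \hat R_n(\theta)=\frac1n\sum_{i=1}^n\mathbb I\{y_i\ne\operatorname{sgn}f(x_i;\theta)\},$$
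where $\operatorname{sgn}0=1$. A local minimum of $\hat L_n$, strict or not, is *bad* if $\hat R_n>0$ there.

## 3 Main Results

### 3.1 Conditions

**Assumption 1 (Loss function).** The loss $\ell$ is differentiable and non-decreasing, and $\ell'(z)>0$ for $z\ge0$.

Every loss allowed in the main theorem of [1] satisfies this assumption, and so does the squared hinge loss.

**Assumption 2 (Subspace data).** The positive and negative samples lie in subspaces $V_+$ and $V_-$ with $k_+,k_-\ge1$. Any $k_+$ or fewer positive samples are linearly independent modulo $V_-$. Any $k_-$ or fewer negative samples are linearly independent modulo $V_+$.

The distributional assumptions of [1] imply Assumption 2 with probability one. They require that $\Delta r\ge1$ and that $r_\pm$ independent samples of a class span $V_\pm$ almost surely. Hence every proper subspace of $V_+$ has probability zero. Given fewer than $k_+$ positive samples, the next one depends on them modulo $V_-$ only if it falls in such a subspace. The negative class is symmetric.

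**Assumption 3 (Smoothness).** Both $\ell$ and $\sigma$ are twice continuously differentiable, and $\sigma''>0$.

This assumption is not needed in Theorem 1.

To treat arbitrary data, call $I\subseteq[n]$ *entangled* if it contains both labels and $\sum_{i\in I}\mu_iy_ix_i=0$ for some numbers $\mu_i>0$. The *index* of the dataset is
$$\kappa=\min_{I\text{ entangled}}\ \min\{k_+(I),k_-(I)\},$$
with $\kappa=\infty$ if no set is entangled. So $\kappa\ge1$ means that, within each entangled set, neither class lies in the span of the other.

### 3.2 Main Results

**Theorem 1 (Linear subspace data).** *Let Assumptions 1 and 2 hold, and let $\sigma:\mathbb R\to\mathbb R$ be strictly convex. If*
$$M\ \ge\ M^*:=\Big\lceil\frac{n_+}{k_+}\Big\rceil+\Big\lceil\frac{n_-}{k_-}\Big\rceil-1,$$
*then, for every $f_D$, every local minimum of $\hat L_n$ has zero training error.*

**Remark:** (i) Since $M^*\le\lceil n/\Delta r\rceil$, this contains Theorem 1 of [1]. The factor $2$ and the terms $r_\pm$ in (1) disappear. (ii) Each class is now divided by its own codimension, so the gain can be arbitrarily large. For $(n_+,k_+)=(990,100)$ and $(n_-,k_-)=(10,1)$, condition (1) asks for at least $2000$ neurons, whereas $M^*=19$. (iii) The proofs of Theorems 1–3 show that $\ell'$ vanishes at every sample. For a convex loss, every local minimum is therefore global.

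The dependence on $n$ is caused entirely by directions common to the two subspaces.

**Theorem 2 (Independent subspaces).** *Let Assumptions 1–3 hold, and let $V_+\cap V_-=\{0\}$. If $M\ge2$, then, for every $f_D$, every local minimum of $\hat L_n$ has zero training error.*

**Remark:** For subspace data, [1] obtains a width independent of $n$ only for $\sigma(z)=z^2$, and that width is $r+1$.

We next drop the subspace assumption.

**Theorem 3 (Arbitrary data).** *Let Assumptions 1 and 3 hold, let $\sigma'>0$, and let the dataset have index $\kappa\ge1$. If $M\ge(n-1)/\kappa$, then, for every $f_D$, every local minimum of $\hat L_n$ has zero training error.*

**Remark:** (i) Linearly separable data have $\kappa=\infty$, so one neuron suffices. Under Assumption 2, an entangled set has $|I_\pm|>k_\pm$, which gives $\kappa\ge\Delta r$. For the softplus class, Theorem 3 thus contains both main theorems of [1]. (ii) It also covers data that satisfy neither hypothesis. In $\mathbb R^3$, label $(\pm1,0,0)$ positive and $(0,\pm1,0)$ negative. Add any positive samples above the plane of these points and any negative samples below it, and append a coordinate $1$. Only the first four points form an entangled set, so $\kappa=1$. The data are not linearly separable, and each class may span the whole space.

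## 4 Discussions

We now examine the conditions on the neuron, the width and the dataset. Throughout this section, $\ell(z)=[\max\{1+z,0\}]^{p+1}$ with $p\ge2$. Whenever a counterexample uses $f_D$, it is one neuron $c\,\tau(v^\top x)$ with a step function $\tau$ and trainable $c$ and $v$.

### 4.1 Neuron Activations

Changing the signs of the $a_j$ shows that Theorem 1 also holds for strictly concave neurons. No other $C^2$ neuron is admissible.

**Proposition 1.** *Let $\sigma\in C^2(\mathbb R)$ be neither strictly convex nor strictly concave. There are eight samples satisfying Assumption 2, and a network $f_D$, such that $\hat L_n$ has a bad local minimum for every $M$.*

**Remark:** Counterexamples for the ReLU, Leaky-ReLU and sigmoid classes were given in [1].

### 4.2 Number of Neurons

Fix subspaces with $k_+,k_-\ge1$ and $V_+\cap V_-\ne\{0\}$.

**Theorem 4 (Exact width).** *Let $n_+>r_+$ and $n_->r_-$. Put $\bar M=M^*-1$ if $k_+$ divides $n_+-1$ and $k_-$ divides $n_--1$. Put $\bar M=M^*$ otherwise.*

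*(a) If $M\ge\bar M$, there is no bad local minimum for any dataset satisfying Assumption 2, any neuron in the softplus class and any $f_D$.*

*(b) If $2\le M<\bar M$, there are a dataset satisfying Assumption 2 and a neuron in the softplus class such that, with $f_D\equiv0$, the loss has a local minimum with $\hat R_n\ge\min\{n_+,n_-\}/n$.*

In part (b) the dataset and the neuron are chosen together. A nearly matching bound holds for a prescribed neuron, such as softplus itself, and for random data.

**Proposition 2.** *Let $\sigma$ be real analytic and non-polynomial, with $\sigma''>0$. Let the samples be i.i.d., let both labels have positive probability, and let each class have a positive density on its subspace. If $n\ge(\Delta r+2)M+2r$, there is a network $f_D$ such that $\hat L_n$ has a bad local minimum with positive probability.*

**Remark:** A guarantee that holds with probability one, as in [1], therefore needs more than $(n-2r)/(\Delta r+2)$ neurons, even for Gaussian classes.

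### 4.3 Datasets

The condition $\kappa\ge1$ cannot be weakened.

**Theorem 5 (Necessary and sufficient condition).** *Let the $x_i$ be distinct and have last coordinate $1$. The following are equivalent.*

1. *The dataset has index $\kappa\ge1$.*
2. *For every neuron in the softplus class, every $M\ge n-1$ and every $f_D$, there is no bad local minimum.*
3. *For every neuron in the softplus class, there is some $M$ for which no $f_D$ produces a bad local minimum.*

**Remark:** (i) This answers the question of [1] for the softplus class with hidden biases. The dataset as a whole need not be linearly separable or lie on different subspaces, but every entangled part of it must lie on different subspaces. (ii) The quantifier over $f_D$ is the one used in Propositions 11 and 12 of [1]. (iii) The constant coordinate is needed for necessity. The scalar samples $1$ and $2$, with opposite labels, have $\kappa=0$, yet Lemma 1 below excludes bad local minima for them.

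## 5 Conclusions

For subspace data, strict convexity and at most $\lceil n/\Delta r\rceil$ neurons give zero training error at all local minima. For the softplus class, the worst-case width is at most two when the subspaces are independent, and it is exactly $\bar M$ when they overlap. With hidden biases, the datasets admissible for the whole class are exactly those of positive index. Two questions about a single prescribed neuron are not settled here: its exact width on random data, which lies between Proposition 2 and Theorem 1, and its own set of admissible datasets.

## A Additional Results in Section 3

For a given parameter $\theta$, write
$$q_i=y_i\ell'(-y_if(x_i;\theta)),\qquad G(w)=\sum_{i=1}^nq_i\sigma(w^\top x_i),\qquad z_{ij}=w_j^\top x_i .$$
Let $I=\{i:q_i\ne0\}$, $J_\pm=\{j\in[M]:\pm a_j>0\}$ and $M_\pm=|J_\pm|$. If $q=0$, Assumption 1 gives $y_if(x_i;\theta)>0$ for all $i$. To prove Theorems 1–3, it therefore suffices to exclude local minima with $q\neq0$. Replacing $(y,f)$ by $(-y,-f)$ preserves the loss, so the two classes may be exchanged.

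### A.1 Necessary Conditions at a Local Minimum

Part (b) of the first lemma is Lemma 1 of [1], under weaker hypotheses.

**Lemma 1.** *Let Assumption 1 hold, and let $\theta$ be a local minimum with $q\ne0$.*

*(a) We have $\sum_iq_i=0$, so $I$ contains both labels. Also $G(w_j)=0$ for all $j$.*

*(b) If $\sigma$ is differentiable, then $\nabla G(w_j)=0$ for all $j$.*

*(c) If $\sigma$ is strictly convex and $k_+(I)\ge1$, then $a_j\ne0$ for all $j\in[M]$.*

**Proof:** Part (a) is stationarity in $a_0,\dots,a_M$.

Suppose $a_j=0$. A small change of $w_j$ leaves all outputs unchanged, so it gives another local minimum with the same $q$. By (a), $G$ vanishes near $w_j$. Together with the stationarity condition $a_j\nabla G(w_j)=0$, this proves (b).

For (c), take $u$ orthogonal to $V(I_-)$ but not to $V(I_+)$. The function $t\mapsto G(w_j+tu)$ is strictly convex, so $G$ cannot vanish near $w_j$. ∎

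Under Assumption 3, consider a point where $\nabla G(w_j)=0$ for all $j$. Move $a_j$ in direction $b_j$ and $w_j$ in direction $u_j$. The second derivative of $n\hat L_n$ is
$$\sum_{i\in I}\ell_i''\Big(b_0+\sum_jb_j\sigma(z_{ij})+\sum_ja_j\sigma'(z_{ij})u_j^\top x_i\Big)^2-\sum_ja_j\,u_j^\top\nabla^2G(w_j)u_j,\tag{2}$$
where $\ell_i''=\ell''(-y_if(x_i;\theta))$. Samples outside $I$ do not appear, because $\ell'\ge0$ forces $\ell''=0$ wherever $\ell'=0$.

The idea of moving neurons of one sign in directions that one class cannot see comes from [1]. We apply it to both signs and count the samples of each class separately.

**Lemma 2.** *Let Assumptions 1 and 3 hold, and let $\theta$ be a local minimum with $q\ne0$. Put $U_\pm=V(I)\cap V(I_\mp)^\perp$. The maps*
$$T_\pm:U_\pm^{J_\pm}\to\mathbb R^{I_\pm},\qquad (T_\pm u)_i=\sum_{j\in J_\pm}a_j\sigma'(z_{ij})\,u_j^\top x_i,$$
*are injective, and their images are orthogonal to $(q_i)_{i\in I_\pm}$. In particular, $M_\pm k_\pm(I)\le|I_\pm|-1$.*

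**Proof:** For $j\in J_\pm$ and $0\ne u\in U_\pm$,
$$a_j\,u^\top\nabla^2G(w_j)u=\sum_{i\in I_\pm}|a_jq_i|\,\sigma''(z_{ij})(u^\top x_i)^2>0.\tag{3}$$
A nonzero element of $\ker T_\pm$ would thus make (2) negative. By Lemma 1(b),
$$\sum_{i\in I_\pm}q_i(T_\pm u)_i=\sum_{j\in J_\pm}a_ju_j^\top\nabla G(w_j)=0 .$$
Finally, $\dim U_\pm=k_\pm(I)$, and $I_\pm\ne\emptyset$ by Lemma 1(a). ∎

### A.2 Proof of Theorem 1

Let $\theta$ be a local minimum with $q\ne0$. The set $I_+$ is nonempty and no positive sample lies in $V_-$, so $k_+(I)\ge1$. Lemma 1(c) gives $M_++M_-=M\ge M^*$. Hence $M_+k_+\ge n_+$ or $M_-k_-\ge n_-$, and we may assume the former. We find arbitrarily small perturbations that strictly increase every margin $y_if(x_i;\theta)$.

Let $U=V\cap V_-^\perp$, which has dimension $k_+$. Moving a hidden weight along $U$ does not change the output at any negative sample. Let $g_{ij}$ be a subgradient of $\sigma$ at $z_{ij}$. Strict convexity gives
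$$\sigma(z_{ij}+h)>\sigma(z_{ij})+g_{ij}h\qquad(h\ne0).\tag{4}$$

**Step 1.** Consider the linear map $T:U^{J_+}\to\mathbb R^{n_+}$ given by $(Tu)_i=\sum_{j\in J_+}a_jg_{ij}u_j^\top x_i$, where $i$ runs over the positive samples. Since $M_+k_+\ge n_+$, it either has a kernel or is onto. In both cases there is $u\ne0$ with $Tu\ge0$ coordinatewise.

Replace $w_j$ by $w_j+\varepsilon u_j$ for $j\in J_+$, with $\varepsilon>0$ small. By (4), the output strictly increases at every positive sample outside
$$C=\{i:y_i=1,\ u_j^\top x_i=0\text{ for all }j\in J_+\}.$$
The pre-activations of the samples in $C$ do not change.

**Step 2.** Some $u_j$ is a nonzero vector of $V$ orthogonal to $V_-$ and to all samples in $C$. By Assumption 2, $|C|<k_+$, and these samples are independent modulo $V_-$. Fix $j_0\in J_+$. We can then choose $u'\in U$ with $u'^\top x_i\ne0$ and $g_{ij_0}u'^\top x_i\ge0$ for all $i\in C$.

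Add $\varepsilon'u'$ to the weight of neuron $j_0$, with $\varepsilon'>0$. By (4), the outputs on $C$ strictly increase. If $\varepsilon'$ is small, the other positive outputs stay above their original values, because $\sigma$ is continuous.

**Step 3.** Decrease $a_0$ by less than the smallest gain at a positive sample. All $n$ margins are now strictly larger than at $\theta$. No term of the loss has increased, and the terms with $i\in I$ have strictly decreased. This contradicts local minimality. ∎

### A.3 Proof of Theorem 2

Let $\theta$ be a local minimum with $q\ne0$. As in A.2, all $a_j$ with $j\in[M]$ are nonzero. Write $G=G_+-G_-$, where $G_\pm(w)=\sum_{i\in I_\pm}|q_i|\sigma(w^\top x_i)$. Since $\nabla G_\pm\in V_\pm$ and $V_+\cap V_-=\{0\}$, Lemma 1(b) gives $\nabla G_\pm(w_j)=0$. Therefore
$$0=(w_1-w_2)^\top\big(\nabla G_\pm(w_1)-\nabla G_\pm(w_2)\big)=\sum_{i\in I_\pm}|q_i|\big(\sigma'(z_{i1})-\sigma'(z_{i2})\big)(z_{i1}-z_{i2}).$$
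As $\sigma'$ is strictly increasing, $z_{i1}=z_{i2}$ for all $i\in I$. So $H=\nabla^2G(w_1)$ equals $\nabla^2G(w_2)$. This matrix is indefinite: $u^\top Hu>0$ if $u$ is orthogonal to $V_-$ but not to $V(I_+)$, and $u^\top Hu<0$ in the symmetric case.

We finish with the splitting argument for duplicated neurons [9, 10]. In (2), take $u_1=\xi_1u$ and $u_2=\xi_2u$, and set all other directions to zero. With $h=u^\top Hu$, we obtain
$$c(u)\,(a_1\xi_1+a_2\xi_2)^2-h\,(a_1\xi_1^2+a_2\xi_2^2)$$
for some number $c(u)$. If $a_1+a_2\ne0$, the choice $\xi=(a_2,-a_1)$ gives $-ha_1a_2(a_1+a_2)$, which is negative for a suitable $u$. If $a_1+a_2=0$, the form in $\xi$ has determinant $-a_1^2h^2$, which is negative whenever $h\neq0$. In both cases (2) takes a negative value, a contradiction. ∎

### A.4 Proof of Theorem 3

Let $\theta$ be a local minimum with $q\ne0$. By Lemma 1, the set $I$ contains both labels and $\sum_{i\in I}|q_i|\sigma'(z_{i1})y_ix_i=0$. So $I$ is entangled, which is impossible if $\kappa=\infty$. Otherwise $k_\pm(I)\ge\kappa\ge1$, and Lemmas 1(c) and 2 give
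$$M\kappa\le M_+k_+(I)+M_-k_-(I)\le n-2 .$$
This contradicts $M\kappa\ge n-1$. ∎

## B Additional Results in Section 4

### B.1 Two Tools for the Counterexamples

Call $q\in\mathbb R^n$ *balanced* if $q\ne0$, $y_iq_i\ge0$ for all $i$, and $\sum_iq_i=0$. For such $q$, define $G(w)=\sum_iq_i\sigma(w^\top x_i)$ and the target outputs
$$f_i=y_i\big(1-\alpha|q_i|^{1/p}\big),\qquad\alpha=\frac{\sum_i|q_i|}{\sum_i|q_i|^{1+1/p}}.$$
Then $y_i\ell'(-y_if_i)=(p+1)\alpha^pq_i$. The $f_i$ do not change when $q$ is multiplied by a positive number, so after rescaling $q$ we have
$$y_i\ell'(-y_if_i)=q_i,\qquad\sum_iq_if_i=0.\tag{5}$$
These outputs misclassify some sample. Otherwise every term $q_if_i$ would be non-negative, and the term of a negative sample with $q_i\ne0$ would be positive.

Call $(q,w)$ a *trap* if $q$ is balanced, $G(w)=0$, and $G$ has a local minimum or maximum at $w$. The next lemma adapts the construction in Proposition 11 of [1]; see also [8].

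**Lemma 3.** *If the samples are distinct and a trap exists, there is an $f_D$ such that $\hat L_n$ has a bad local minimum for every $M$.*

**Proof:** Suppose $G\ge0$ near $w$. In the other case, reverse the signs of the $a_j$ below. Set $a_0=0$, $a_j=-1/M$ and $w_j=w$, and let $\tau_i=f_i-f_S(x_i)$. Then $\sum_iq_i\tau_i=0$ by (5) and $G(w)=0$.

Choose $v$ such that the numbers $v^\top x_i$ are distinct. Let $\tau$ be a step function equal to $\tau_i$ near $v^\top x_i$, and take $f_D=c\,\tau(v^\top x)$ with $c=1$. At this point $\theta^*$ the outputs are the $f_i$. For $\theta$ near $\theta^*$, convexity of $\ell$ and (5) give
$$n\hat L_n(\theta)-n\hat L_n(\theta^*)\ge-\sum_iq_i\big(f(x_i;\theta)-f_i\big)=-\sum_ja_jG(w_j)\ge0.\qquad∎$$

**Lemma 4.** *Let $z_1<\dots<z_N$. Let $s_l\in\mathbb R$ and $g_l,h_l>0$ satisfy*
$$g_l<\frac{s_{l+1}-s_l}{z_{l+1}-z_l}<g_{l+1}\qquad(l<N).\tag{6}$$
*Then some $\sigma$ in the softplus class has $(\sigma,\sigma',\sigma'')(z_l)=(s_l,g_l,h_l)$ for all $l$.*

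**Proof:** The permitted data form an open set $O\subset\mathbb R^{3N}$. The data attained by the softplus class form a convex set $K$. For a point of $O$ and $\delta>0$, the function
$$\sigma_\delta(z)=\delta\log\sum_le^{(s_l+g_l(z-z_l))/\delta}+4\delta^2\sum_lh_l\log\big(1+e^{(z-z_l)/\delta}\big)$$
belongs to the softplus class. By (6), the line $s_l+g_l(z-z_l)$ lies strictly above the other lines at $z_l$. As $\delta\to0$, the value and first two derivatives at $z_l$ therefore tend to $(s_l,g_l,0)$ for the first term. For the second term they tend to $(0,0,h_l)$. So $O\subset\overline K$. A convex subset of $\mathbb R^{3N}$ has the same interior as its closure, and hence $O\subset K$. ∎

### B.2 Proof of Proposition 1

Either $\sigma''(z_1)>0>\sigma''(z_2)$ for some $z_1,z_2$, or $\sigma$ is affine on an open interval. In the second case take $z_1\ne z_2$ in that interval. For small $\varepsilon>0$, use the samples
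$$(\pm1,0,z_1),\ (\pm\varepsilon,0,z_2)\ \text{ with label }1,\qquad(0,\pm\varepsilon,z_1),\ (0,\pm1,z_2)\ \text{ with label }-1.$$
Assumption 2 holds with $k_\pm=1$. Take $q=y$.

In the affine case, $G$ vanishes near $(0,0,1)$. In the other case, use the identity $\sigma(z+h)+\sigma(z-h)=2\sigma(z)+h^2\sigma''(\zeta)$, valid for some $|\zeta-z|\le|h|$. As $(\xi,\eta,\gamma)\to(0,0,1)$, it gives
$$G(\xi,\eta,\gamma)=\xi^2\big[\sigma''(z_1)+\varepsilon^2\sigma''(z_2)+o(1)\big]-\eta^2\big[\sigma''(z_2)+\varepsilon^2\sigma''(z_1)+o(1)\big]\ge0.$$
Both cases give a trap, and Lemma 3 applies. ∎

### B.3 Proof of Theorem 4

**(a)** By Theorem 1, we need only treat $M=m_++m_-$, where both $m_\pm=(n_\pm-1)/k_\pm$ are integers. Since $n_\pm>r_\pm>k_\pm$, we have $m_\pm\ge2$.

Let $\theta$ be a local minimum with $q\ne0$. The proof of Theorem 1 shows that $M_++M_-=M$ and $M_\pm k_\pm<n_\pm$, so $M_\pm=m_\pm$. Assumption 2 gives $k_\pm(I)\ge\min\{k_\pm,|I_\pm|\}$. Lemma 2 then forces $I=[n]$ and $\operatorname{rank}T_\pm=n_\pm-1$. Consequently the images of $T_+$ and $T_-$, together with the all-ones vector, span $q^\perp$.

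Fix $j$. The vector $(\sigma(z_{ij}))_i$ lies in $q^\perp$ by Lemma 1(a). Take $b_j=1$ and $b_l=0$ for the other $l\in[M]$. We can choose $b_0$ and $u_l\in U_\pm$, for $l\in J_\pm$, so that every square in (2) vanishes. By (3) and local minimality, all $u_l$ are zero. So $\sigma(z_{ij})$, and hence $z_{ij}$, does not depend on $i$.

This holds for every $j$. Thus $T_+u$ depends only on one linear combination of the $u_j$. Since $M_+\ge2$, the map $T_+$ is not injective, contradicting Lemma 2.

**(b)** After exchanging the classes if necessary, the definition of $\bar M$ lets us write $M=M_++M_-$ with
$$M_\pm\ge1,\qquad M_+k_+\le n_+-2,\qquad M_-k_-\le n_--1.$$
We construct a neuron that agrees with $z^2$ at all pre-activations but has different derivatives there.

**Step 1: the data.** Let $a^*$ minimize $n_+\ell(-a)+n_-\ell(a)$. Then $|a^*|<1$, and $q_i=y_i\ell'(-y_ia^*)$ equals $\pm\rho/n_\pm$ for some $\rho>0$. There is $\eta>0$ such that, for small $\Delta$,
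$$\ell(-y_i(a^*+\Delta))\ge\ell(-y_ia^*)-q_i\Delta+\eta\Delta^2.\tag{7}$$

Take a unit vector $e\in V_+\cap V_-$. Choose distinct $t_i>0$ such that $t_i^2$ has the same mean over both classes. Put $x_i=t_ie+x_i'$, where $x_i'\in V_\pm\cap e^\perp$ according to the label, and $\sum t_ix_i'=0$ within each class.

Because $n_\pm>r_\pm$, any $r_\pm$ of the $x_i'$ in one class can be prescribed freely. A generic choice therefore satisfies Assumption 2 and makes each class span its subspace. By construction,
$$\sum_iq_i=0,\qquad\sum_iq_it_i^2=0,\qquad\sum_iq_it_ix_i=0.\tag{8}$$

Let $w_j=\gamma_je$, with $\gamma_j>0$ such that all $z_{ij}=\gamma_jt_i$ are distinct. Let $a_0=a^*$. Choose $M_+$ positive and $M_-$ negative weights $a_j$ with $\sum_ja_j\gamma_j^2=0$.

**Step 2: the slopes.** Let $\mathcal P$ be the linear space of matrices $g\in\mathbb R^{n\times M}$ with $\sum_iq_ig_{ij}x_i=0$ for all $j$. By (8), it contains $(2z_{ij})$. For $v=(c_0,c,u_1,\dots,u_M)\in\mathbb R^2\times V^M$, put
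$$(\Lambda_gv)_i=c_0+ct_i^2+\sum_ja_jg_{ij}\,u_j^\top x_i .$$
Let $N$ be the subspace on which $u_j\perp V_\mp$ for all $j\in J_\pm$. We claim that $\Lambda_g$ is injective on $N$ for some $g\in\mathcal P$.

Let $i_0$ be the positive sample with the largest $t_i$. Among the other positive samples, choose one sample $i_+$ and blocks $B_j$ of size $k_+$, for $j\in J_+$, all disjoint. By Assumption 2, the samples of $B_j\cup\{i_+\}$ satisfy a relation modulo $V_-$ with all coefficients nonzero. The negative samples span $V_-$. We can therefore choose column $j$ of $g$ so that its support within the positive class is exactly $B_j\cup\{i_+\}$. Choose the columns $j\in J_-$ in the same way, from disjoint negative blocks of size $k_-$ and one more negative sample.

Suppose $v\in N$ and $\Lambda_gv=0$. Only neurons in $J_\pm$ contribute to the rows with label $\pm1$. Row $i_0$ gives $c_0+ct_{i_0}^2=0$. Summing the positive rows with weights $q_i$ and using $g\in\mathcal P$ gives $\sum_{i:y_i=1}q_i(c_0+ct_i^2)=0$. By the choice of $i_0$, these equations imply $c_0=c=0$. The rows in $B_j$ now show that $u_j$ is orthogonal to the samples of $B_j$, so $u_j=0$. This proves the claim.

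Some maximal minor of $\Lambda_g|_N$ is thus a nonzero polynomial on $\mathcal P$, so injectivity holds on a dense subset of $\mathcal P$. Fix such a $g$, so close to $(2z_{ij})$ that its entries are positive and the nodes $z_{ij}$, values $z_{ij}^2$ and slopes $g_{ij}$ satisfy (6).

**Step 3: the curvatures.** Let $h_{ij}=1$ if $a_jy_i<0$, and $h_{ij}=\varepsilon$ otherwise. Define
$$Q(v)=\eta\|\Lambda_gv\|^2-\frac12\sum_{i,j}a_jq_ih_{ij}(u_j^\top x_i)^2.$$
At $\varepsilon=0$, the second term, taken with its minus sign, is non-negative and vanishes exactly on $N$. So $Q$ is positive definite by Step 2. Fix $\varepsilon>0$ for which it remains positive definite. Lemma 4 gives $\sigma$ in the softplus class with
$$(\sigma,\sigma',\sigma'')(z_{ij})=(z_{ij}^2,\ g_{ij},\ h_{ij}).$$

**Step 4: local minimality.** At the chosen parameters, every output equals $a^*$. By (8) and $g\in\mathcal P$, we have $G(w_j)=0$ and $\nabla G(w_j)=0$.

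Consider a nearby point $(a^*+c_0,\tilde a_j,w_j+u_j)$. Components of $u_j$ orthogonal to $V$ have no effect, so assume $u_j\in V$. Put $c=\sum_j\tilde a_j\gamma_j^2$ and $v=(c_0,c,u)$. As the perturbation tends to zero, the change $\Delta\in\mathbb R^n$ of the outputs satisfies $\Delta=\Lambda_gv+o(\|u\|)$. Moreover,
$$\sum_iq_i\Delta_i=\sum_j\tilde a_jG(w_j+u_j)=\frac12\sum_{i,j}a_jq_ih_{ij}(u_j^\top x_i)^2+o(\|u\|^2).$$
By (7), the change in $n\hat L_n$ is at least $Q(v)-o(\|v\|^2)$, which is non-negative for small perturbations. The point is therefore a local minimum. It predicts the same label for every sample, so $\hat R_n\ge\min\{n_+,n_-\}/n$. ∎

### B.4 Proof of Proposition 2

We may assume $k:=k_+=\Delta r$. Restrict to $V$ and make a linear change of coordinates, so that inputs have the form $(\xi,t,\omega)\in\mathbb R^k\times\mathbb R\times\mathbb R^m$ with
$$m=r_--1\ge1,\qquad V_-=\{\xi=0\},\qquad V_+\supseteq\{\omega=0\}.$$
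Let $w_j=(0,j,0)$, let $D=(k+2)M+1$, and define
$$\Psi(\xi,t)=\Big(1,\ \big(\sigma(jt),\ t\sigma'(jt),\ \xi\sigma'(jt)\big)_{j\le M}\Big)\in\mathbb R^D.$$

**Step 1: the core samples.** The functions $1$, $\sigma(jt)$ and $t\sigma'(jt)$, for $j\le M$, are linearly independent. Indeed, a relation with coefficients $b_0,b_j,d_j$ gives
$$\sigma^{(s)}(0)\sum_j(b_j+sd_j/j)\,j^s=0\qquad(s\ge1).$$
Infinitely many $\sigma^{(s)}(0)$ are nonzero. For large $s$, the largest $j$ with $(b_j,d_j)\ne0$ would dominate the sum. So all coefficients vanish.

Suppose $\beta^\top\Psi\ge0$ everywhere and $\beta^\top\Psi\le0$ when $\xi=0$. This function is affine in $\xi$, so it is identically zero, and the independence above gives $\beta=0$. Hence the vectors $\Psi(\xi,t)$ and $-\Psi(0,t)$ generate $\mathbb R^D$ as a convex cone. Some finite subfamily $\mathcal B$ already does so.

The components of $\Psi$ are independent analytic functions. So some $\Psi(\xi_0,t_0)$ avoids all proper subspaces spanned by members of $\mathcal B$. By Carathéodory's theorem for cones, $-\Psi(\xi_0,t_0)$ is a positive combination of linearly independent members of $\mathcal B$, and there must be $D$ of them.

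Read $\Psi(\xi,t)$ as a positive sample $(\xi,t,0)$, and $-\Psi(0,t)$ as a negative sample $(0,t,0)$. We obtain $D+1$ *core* samples and weights with $y_iq_i>0$ such that
$$\sum_iq_i\Psi(\xi_i,t_i)=0,\qquad\operatorname{span}\{\Psi(\xi_i,t_i)\}=\mathbb R^D.$$

**Step 2: the remaining samples.** Since $\sum_iq_i=0$, some core sample $(0,t_*,0)$ is negative. Add the $2m$ negative samples $(0,t_*,\pm e_l)$, where $e_l$ are the coordinate vectors of $\mathbb R^m$. Give each of them weight $-\varepsilon$, and add $2m\varepsilon$ to the weight of $(0,t_*,0)$. Take $\varepsilon>0$ so small that this last weight is still below $-\varepsilon$.

There are now $(k+2)M+2r_-\le n$ samples. Reach $n$ by splitting a positive sample into copies that share its weight. The vector $q$ is balanced, and $G(w_j)=0$ and $\nabla G(w_j)=0$ for all $j$.

Rescale $q$, and $\varepsilon$ with it, so that (5) holds. All $q_i$ are nonzero, so all $\ell_i''$ are positive. The $|q_i|$ are not all equal, so the $f_i$ are not all zero. By (5), some $y_if_i$ is strictly negative.

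**Step 3: a nondegenerate local minimum.** For $A>0$, put $\tau_i=f_i-A\sum_j\sigma(jt_i)$. Consider the outputs $c\tau_i+f_S(x_i)$ at $c=1$, $a_0=0$ and $a_j=A$. They equal $f_i$. Since $\sum_iq_i\tau_i=0$, this is a critical point in $(c,\theta_S)$.

For a direction $(\dot c,b,u)$, put $\hat b_j=b_j-A\dot c$ and $\hat u_j=Au_j$. As in (2), the Hessian of $n\hat L_n$ is $Q_0+Q_1/A$, where
$$Q_0=\sum_i\ell_i''\Big(\dot cf_i+b_0+\sum_j\hat b_j\sigma(jt_i)+\sum_j\sigma'(jt_i)\hat u_j^\top x_i\Big)^2,\qquad Q_1=-\sum_j\hat u_j^\top\nabla^2G(w_j)\hat u_j .$$
In the variables $(\dot c,b_0,\hat b,\hat u)$, neither form depends on $A$.

Suppose $Q_0=0$, so that every bracket vanishes. Average the equations for $(0,t_*,\pm e_1)$ and subtract the equation for $(0,t_*,0)$. The first two samples have the same target output and the third has a different one, so $\dot c=0$. The core equations then force $b_0$, all $\hat b_j$, and the $(\xi,t)$-components of all $\hat u_j$ to vanish. On the remaining directions,
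$$Q_1=2\varepsilon\sum_j\sigma''(jt_*)\|\hat u_j\|^2 .$$
Thus $Q_0\ge0$ and $Q_1$ is positive definite on $\ker Q_0$. By compactness of the unit sphere (Finsler's lemma), $Q_0+Q_1/A$ is positive definite for large $A$. Fix such an $A$.

**Step 4: positive probability.** Keep the $\tau_i$ fixed, and let each $x_i$ vary in a small ball of its subspace. By the implicit function theorem, the local minimum persists and still misclassifies a sample.

Choose distinct points in these balls and a vector $v$ with distinct inner products with them. Pass to smaller balls around these points, which $x\mapsto v^\top x$ maps into disjoint open intervals. Let $\tau$ equal $\tau_i$ on the $i$-th interval. With $f_D=c\,\tau(v^\top x)$, small changes of $v$ have no effect on the outputs. Every dataset in the product of the smaller balls therefore has a bad local minimum, and this product has positive probability. ∎

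### B.5 Proof of Theorem 5

Theorem 3 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. For 3 ⇒ 1, suppose $\kappa=0$. By Lemma 3, it suffices to find a trap for one neuron in the softplus class.

After exchanging the classes if necessary, there is an entangled set $I$ with $V(I_-)\subseteq V(I_+)$. Our trap is supported on $I$, and all samples mentioned below belong to $I$. Let
$$\mathcal N=\Big\{\nu\in\mathbb R^I:\sum_i\nu_ix_i=0\Big\}.$$
The inequalities $y_i\nu_i>0$ define a nonempty open subset of $\mathcal N$. Choose $\nu$ in this subset, outside every proper subspace of $\mathcal N$ of the form $\{\sum_{i\in E}\nu_i=0\}$. Since $\mathcal N^\perp=\{(\phi^\top x_i)_{i\in I}:\phi\in\mathbb R^d\}$, every $E\subseteq I$ satisfies
$$\sum_{i\in E}\nu_i=0\ \Longrightarrow\ \text{some }\phi\in\mathbb R^d\text{ has }\phi^\top x_i=\mathbb I\{i\in E\}\text{ for all }i\in I.\tag{9}$$

The constant coordinate gives $\sum_i\nu_i=0$. So the step function $S_w(z)=\sum_{i:\,w^\top x_i\le z}\nu_i$ has bounded support, and
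$$\sum_i\nu_i\psi(w^\top x_i)=-\int\psi'(z)S_w(z)\,dz\qquad\text{for every }\psi\in C^1(\mathbb R).\tag{10}$$
In particular $\int S_w=0$.

**Case 1: some $S_w$ changes sign at least twice.** This property survives small changes of $w$, so we may assume that the numbers $z_i=w^\top x_i$ are distinct. Order them as $z_1<\dots<z_m$. For $l<m$, put $S_l=\nu_1+\dots+\nu_l$ and $\zeta_l=(z_l+z_{l+1})/2$. For $b\in\mathbb R^{m-1}$ near $0$, define
$$\frac1{g_i}=1+\sum_{l=i}^{m-1}b_l,\qquad s_i=g_iz_i+\sum_{l=i}^{m-1}(g_{l+1}-g_l)\zeta_l,\qquad q_i=\frac{\nu_i}{g_i}.$$
Then $s_{i+1}-s_i=\tfrac12(g_i+g_{i+1})(z_{i+1}-z_i)$. So (6) holds whenever all $b_l>0$.

Using $\sum_i\nu_i=\sum_i\nu_iz_i=0$ and $g_{l+1}-g_l=b_lg_lg_{l+1}$, we find
$$F(b):=\Big(\sum_iq_i,\ \sum_iq_is_i\Big)=\sum_lb_lS_l\,(1,\zeta_l)+O(\|b\|^2).$$
The sequence $S_l$ changes sign at least twice, so no nonzero affine function $\lambda$ has $S_l\lambda(\zeta_l)\ge0$ for all $l$. The vectors $S_l(1,\zeta_l)$ therefore generate $\mathbb R^2$ as a convex cone. Hence $DF(0)$ is onto, and its kernel contains a vector $b^0$ with positive entries. By the implicit function theorem, $F^{-1}(0)$ contains a curve $\varepsilon b^0+o(\varepsilon)$. Fix a point $b$ on this curve with positive entries.

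Let $h_i=1$ on $I_+$ and $h_i=\delta>0$ on $I_-$. Take $\sigma$ from Lemma 4 with the data $(s_i,g_i,h_i)$. Then $q$ is balanced, and
$$G(w)=0,\qquad\nabla G(w)=\sum_i\nu_ix_i=0,\qquad\nabla^2G(w)=\sum_iq_ih_ix_ix_i^\top .$$
Since $V(I)=V(I_+)$, the Hessian is positive definite on $V(I)$ for small $\delta$. The function $G$ depends only on the projection of its argument onto $V(I)$. So $(q,w)$ is a trap.

**Case 2: every $S_w$ changes sign at most once.** Take any $\sigma$ in the softplus class, let $q=\nu$, and put $B(w)=\sum_i\nu_i(w^\top x_i)^2$.

We use the single-crossing argument of [11]. If $S_w\not\equiv0$, there is $\zeta$ such that $(z-\zeta)S_w(z)$ does not change sign. By (10),
$$G(w)=-\int\big(\sigma'(z)-\sigma'(\zeta)\big)S_w(z)\,dz,\qquad B(w)=-2\int(z-\zeta)S_w(z)\,dz.$$
So $G(w)$ and $B(w)$ are nonzero and have the same sign. If $S_w\equiv0$, both vanish. Consequently, if $B$ is semidefinite, then $(\nu,0)$ is a trap. It remains to show that $B$ cannot be indefinite.

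Suppose it is. In suitable linear coordinates, $B=\xi\eta+R(\omega)$ for a quadratic form $R$. If $B(w)=0$, then $S_w\equiv0$, so two samples have the same value of $w^\top x$. The zero set of $B$ thus lies in finitely many hyperplanes. By analyticity, one of them contains all the points $(\xi,-R(\omega)/\xi,\omega)$ with $\xi>0$. The coordinates of these points are linearly independent functions unless $R=0$. Hence $R=0$, that is,
$$B(w)=(e^\top w)(e'^\top w)$$
with $e$ and $e'$ linearly independent.

Partition $I$ into *$e$-classes*, where $i$ and $l$ are in the same class if $x_i-x_l\in\mathbb Re$. For generic $w\in e^\perp$, these classes are the level sets of $i\mapsto w^\top x_i$, and $S_w\equiv0$. So $\nu$ sums to zero on each $e$-class. Each class therefore contains both labels, and (9) applies to it. The same holds for the $e'$-classes.

Fix $i$, and let $\phi$ represent the indicator of its $e'$-class as in (9). Any other sample $x_i+ce$ in its $e$-class lies outside that $e'$-class, so $1+c\,\phi^\top e=0$. This determines $c$. Every $e$-class thus consists of exactly one positive and one negative sample.

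Finally, since $V(I_-)\subseteq V(I_+)$, we can write a negative sample as $x_l=\sum_{i\in I_+}c_ix_i$. Applying the functionals (9) of the $e$-classes gives $c_i=1$ for the positive sample in the class of $l$, and $c_i=0$ for all others. So $x_l$ equals a positive sample, contradicting the assumption that the samples are distinct. ∎
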